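# The Exact Convergence Rate of Preconditioned Steepest Descent with Small Random Spectral Errors

Claude

*Autonomous unpublished manuscript*

**Abstract:**

Steepest descent with exact line search typically needs of the order of $\kappa$ iterations per digit, where $\kappa$ is the condition number of the preconditioned positive definite matrix $W$. Munthe-Kaas observed that small random errors in the preconditioner solve can make it faster. We determine the effect exactly for a class of errors that introduce no new eigencomponents. The search direction $u$ is turned towards $f(W)u$ through an independent, symmetric random angle of size at most $\delta$, with a density of bounded variation. Here $f$ is any function that separates the eigenvalues. For every matrix, every initial residual containing the two extreme eigencomponents, and every sufficiently small fixed $\delta>0$, the asymptotic convergence factor is almost surely $(\sqrt\kappa-1)/(\sqrt\kappa+1)$. This is the factor in the classical bound for conjugate gradients. The admissible $\delta$ depends on the spacing of the eigenvalues and of the values of $f$, and on the distribution of the angle, but not on $\kappa$. We also bound the expected rate after finitely many steps.

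## 1 Introduction

When the preconditioner in an iterative method is solved inexactly, one expects to pay with slower convergence. For steepest descent, Munthe-Kaas (87) found the sharp one-step bound, and it deteriorates as the errors grow. Later worst case results point in the same direction, see Knyazev and Lashuk (07), de Klerk, Glineur and Taylor (17), and Vasin and Gasnikov (26). But in the experiments of Munthe-Kaas, small random errors often gave faster convergence than no errors at all. This raises the question of how much such errors can gain, and for which matrices.

Without errors, the residuals settle into a zigzag in the plane of the two extreme eigenvectors. The asymptotic rate depends on the starting vector and is typically of order $1/\kappa$, see Akaike (59) and Pronzato, Wynn and Zhigljavsky (06). We show that, for the errors defined in section 2.1 and a start containing both extreme eigencomponents,

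$$\lim_{k\to\infty}\left(\frac{\|x-x_k\|_A}{\|x-x_0\|_A}\right)^{1/k}=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\qquad\text{almost surely.}$$

This holds in every dimension and for each fixed error level $0<\delta\le\delta_0$. The threshold $\delta_0$ depends on the spacing in (2.3) below and on the error distribution, but not on $\kappa$.

Gradient methods with this factor are known, see Pronzato and Zhigljavsky (11), Zhigljavsky, Pronzato and Bukina (13), Kalousek (17), and Altschuler and Parrilo (24). They replace the line search by inverse step lengths that follow the arcsine distribution between known or estimated spectral bounds. Raydan and Svaiter (02) observed acceleration from random relaxation of the step. In the present paper the line search is exact, the errors have mean zero, and no spectral bounds enter the algorithm.

The proof has two parts. In the plane of the extreme eigenvectors, the errors make the residual perform a random walk on a circle. Its Rayleigh quotient then has the arcsine distribution, and the other eigencomponents neither grow nor decay on average. This is a version of the equalization property used in the papers just cited. The harder part is to show that the iteration stays near this plane, although the plane does not attract. We use small powers of the transversal components together with a Poisson equation, as in the study of zero Lyapunov exponents by Baxendale (91). The decisive sign comes from Akaike's monotonicity of the variance.

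## 2.1 Steepest Descent with Random Spectral Errors

Let $A$ and $M$ be symmetric positive definite. We solve $Ax=b$ by the iteration

$$r_k=b-Ax_k,\qquad Mz_k=r_k+q_k,\qquad \alpha_k=\frac{(z_k,r_k)}{(z_k,Az_k)},\qquad x_{k+1}=x_k+\alpha_kz_k. \tag{2.1}$$

Put $W=M^{-1/2}AM^{-1/2}$ and $D=f(W)$, where $f$ is real and one-to-one on the spectrum of $W$. Let $u^k$ be the unit vector along $M^{-1/2}r_k$, and let $w(u)$ be the unit vector along $Du-(u,Du)u$. The errors are

$$q_k=t_k\,\|M^{-1/2}r_k\|\;M^{1/2}w(u^k),\qquad t_k=\delta\xi_k . \tag{2.2}$$

The $\xi_k$ are independent, with a common even density of bounded variation supported in $[-1,1]$, and with variance $\sigma^2$. Thus $\|q_k\|_{M^{-1}}\le\delta\|r_k\|_{M^{-1}}$. In the simplest case, $M=I$ and $f(\lambda)=\lambda$, the residual is turned through a small random angle in the plane of $r_k$ and $Ar_k$.

Let $\lambda_1<\dots<\lambda_n$, $n\ge2$, be the distinct eigenvalues of $W$. We scale so that $\lambda_n=1$, $\lambda_1=1/\kappa$ and $|f(\lambda_j)|\le1$, and choose $\gamma>0$ with

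$$|\lambda_i-\lambda_j|\ge\gamma,\qquad |f(\lambda_i)-f(\lambda_j)|\ge\gamma\qquad(i\ne j). \tag{2.3}$$

This bounds $n$, but not $\kappa$. A step multiplies the component in each eigenspace by a scalar, so we may take $W=\operatorname{diag}(\lambda_1,\dots,\lambda_n)$. We put $S(u)=|u_1u_n|$ and assume that $S_0=S(u^0)>0$. The quantities to be compared are

$$\operatorname{cnvrte}(k)=\frac1k\ln\frac{\|x-x_0\|_A}{\|x-x_k\|_A}\qquad\text{and}\qquad R=\ln\frac{\sqrt\kappa+1}{\sqrt\kappa-1}.$$

Throughout, $c$ and $C$ are positive constants that depend only on $\gamma$ and the density of $\xi_k$. They may change from line to line, and $\delta$ is small in terms of them.

## 2.2 Derivation of the recurrence for the normalized residual

We identify $u$ with $-u$. The $u^k$ form a Markov chain. A prime denotes the value after one step, and $PF(u)=\mathrm E\,F(u')$.

For a unit vector $u$ with $S>0$, two Lanczos steps give

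$$Wu=au+\beta v,\qquad Wv=\beta u+\tilde av+\varepsilon\hat v,\qquad \beta>0,\quad\varepsilon\ge0,$$

with $u,v,\hat v$ orthonormal (the last term is absent if $\varepsilon=0$). We write

$$V=\beta^2,\qquad \Delta=\tilde a-a,\qquad a_w=(w,Ww),\qquad y=\|(u_2,\dots,u_{n-1})\|,$$

$$Q=(a-\lambda_1)(1-a)-V=\sum_j(\lambda_j-\lambda_1)(1-\lambda_j)u_j^2\ \ge\ \gamma^2y^2. \tag{2.4}$$

Without errors $u'=v$ and $V'=V+\varepsilon^2$, which is Akaike's monotonicity.

Since $t$ is symmetric, we may choose the sign of $w$ so that $(v,w)\ge0$. With $z=u+tw$, the new residual is $u-Wz/(z,Wz)$ times the norm of the old one. Hence $u'\perp z$, and

$$Nu'=Y-tXu,\qquad Y=\beta v+t\big(Ww-(u,Ww)u\big),\qquad X=(Y,w)=\beta(v,w)+ta_w, \tag{2.5}$$

where $N$ is the normalizing factor. In components, $Nu_j'=p_j(t)u_j$ with

$$p_j(t)=\lambda_j-a+t\left(\lambda_j\frac{f(\lambda_j)-(u,Du)}{\|Du-(u,Du)u\|}-2\beta(v,w)\right)-t^2a_w .$$

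We put $G_j=\ln(|p_j(t)|/N)$. The logarithmic reduction of the $A$-norm of the error in this step is

$$\ell=\ln\frac{(z,Wz)}{N}+\frac12\ln\frac{(u,W^{-1}u)}{(u',W^{-1}u')}\ \ge0. \tag{2.6}$$

**Lemma 1:**

*Let $u_{(2)}$ and $u_{(3)}$ be the second and third largest of the $|u_j|$, with $u_{(3)}=0$ if $n=2$. Up to constant factors, $\beta$ and $\|Du-(u,Du)u\|$ equal $u_{(2)}$, and $\beta\varepsilon$ equals $u_{(3)}$. Moreover*

$$\|w-v\|\le C\varepsilon,\qquad a_w+(v,w)\ge c,\qquad a_w\ge c\beta^2,\qquad \Delta^2+\varepsilon^2+\beta^2\ge c .$$

Proof:

The numbers $\beta$ and $\beta\varepsilon$ are the minima of $\|p(W)u\|$ over monic polynomials of degree $m=1$ and $m=2$. Such a polynomial has modulus below $(\gamma/2)^m$ at no more than $m$ eigenvalues. This gives the lower bounds. Placing the roots at the largest components gives the upper bounds. The same argument applies to $D$.

Linear interpolation of $f$ at the two largest components shows that $Du$ is within $Cu_{(3)}$ of the span of $u$ and $v$. Hence $\|w-v\|\le C\varepsilon$.

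If $a_w$ is small, then $w$ is close to the first eigenvector, so the coefficient $\varepsilon$ formed with $D$ in place of $W$ is small. The last estimate, with $W$ and $D$ exchanged, then gives $(v,w)\ge\frac12$. The bound on $a_w$ follows, because $a_w\ge\|Ww\|^2\ge\beta^2(v,w)^2$.

Finally, if $\beta$ and $\varepsilon$ are small, then $u$ and $v$ are close to different eigenvectors, and $|\Delta|\ge\gamma/2$. ♦

We let $\zeta$ denote any nonnegative random variable with $\operatorname{Prob}(\zeta>x)\le Ce^{-cx}$, uniformly in $u$ and $\delta$.

**Lemma 2:**

*Let $p\ne0$ be a polynomial of degree at most 8, and let $\|p\|$ be its maximum modulus on $[-\delta,\delta]$. Then $|p(t)|\ge\|p\|e^{-\zeta}$.*

Proof:

If $|p(t)|\le e^{-x}\|p\|$ with $x>0$, some root $t_0$ satisfies $|t-t_0|\le e^{-x/8}(\delta+|t_0|)$. This has probability at most $Ce^{-x/8}$. ♦

The lemma applies to $p_j$, to $N^2$ and to $V'N^4$. In particular $N>0$ and $S'>0$ almost surely. Also $\ln\beta'$ is within $\zeta$ of a number that depends only on $u$. So a lower bound for $\beta'$ that holds with probability at least $c$ holds always, up to a factor $e^{-\zeta}$.

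We have $N\le C$, $N(0)=\beta$ and $c(|\lambda_j-a|+\delta^2\beta^2)\le\|p_j\|\le C/\beta$. Therefore

$$\ln\big(|\lambda_j-a|+\delta^2\beta^2\big)-\zeta\ \le\ G_j\ \le\ 2\ln(1/\beta)+\zeta . \tag{2.7}$$

For $\beta\ge4\delta$, formula (2.5) gives

$$p_j=\lambda_j-a+O(\delta/\beta),\qquad N=\beta+O(\delta),\qquad u'=v+O(\delta/\beta). \tag{2.8}$$

The next lemma also covers the steps near an eigenvector, where (2.8) fails. Put $\theta=\arctan t$ and

$$V^\circ=\big(\beta\cos2\theta+\tfrac12\Delta\sin2\theta\big)^2,\qquad\text{so that}\qquad \mathrm EV^\circ=V+\big(\tfrac14\Delta^2-V\big)\,\mathrm E\sin^22\theta. \tag{2.9}$$

**Lemma 3:**

*There is a constant $K\ge4$ such that:*

*i) If $\beta\ge K\delta$, then $V'\ge V^\circ+\varepsilon^2/2$, and hence $\beta'\ge\beta-2\delta$.*

*ii) If $\delta^{5/4}\le\beta\le K\delta$, then $\mathrm E\min(V',4K^2\delta^2)\ge V+c\delta^2$.*

*iii) If $\beta\le K\delta$, then $\beta'\ge\sqrt{\beta\delta}\,e^{-\zeta}$.*

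*In all cases $\beta'\ge\beta e^{-\zeta}$.*

Proof:

i) By lemma 1, $w=(1-O(\varepsilon^2))v+w_\perp$, where $w_\perp=O(\varepsilon)$ is orthogonal to $u$ and $v$. Since $(Ww_\perp,v)=O(\varepsilon^2)$, we get $(Y,v)=\beta+t\tilde a+O(\delta\varepsilon^2)$. The rest of $Y$ is $O(\delta\varepsilon)$, and $X=(1-O(\varepsilon^2))(Y,v)+O(\delta\varepsilon^2)$.

Put $\tau=\delta\varepsilon/|\beta+t\tilde a|$ and $v_\theta=v\cos\theta-u\sin\theta$. If $\tau$ is below a small constant, it follows that

$$\pm u'=v_\theta+e+O(\delta\varepsilon^2+\tau^2),\qquad e\perp u,v,\qquad\|e\|\le C\tau. \tag{2.10}$$

With $a_\theta=(v_\theta,Wv_\theta)$ we have

$$(W-a_\theta)v_\theta=\pm\sqrt{V^\circ}\,(u\cos\theta+v\sin\theta)+\varepsilon\hat v\cos\theta .$$

So $V(v_\theta)=V^\circ+\varepsilon^2\cos^2\theta$. The derivative of $V$ at $v_\theta$ along $e$ is $2((W-a_\theta)^2v_\theta,e)=O(\varepsilon\tau)$. Thus

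$$|V'-V^\circ-\varepsilon^2|\le C(\delta\varepsilon^2+\varepsilon\tau+\tau^2).$$

For $\beta\ge K\delta$ we have $\tau\le2\varepsilon/K$, and i) follows when $K$ is large.

ii) Suppose first that $\varepsilon\le\delta^{1/2}$. Lemma 2 gives $\tau\le\delta^{1/4}e^\zeta$. So, as $\delta\to0$, we have $\pm u'=v+o(1)$ with probability $1-o(1)$. Since $u'\perp z$ and $(W-a)z=\beta v+t(W-a)w=O(\delta)$, on this event

$$\beta'\ge|(u',(W-a)z)|/\|z\|\ge|\beta+t\Delta|-o(\delta).$$

Now $\mathrm E(\beta+t\Delta)^2=V+\sigma^2\delta^2\Delta^2$, and $\Delta^2\ge c$ by lemma 1.

Suppose next that $\varepsilon>\delta^{1/2}$. Then $u_{(3)}\ge c\delta^{7/4}$ and $N\le C\delta$. Two of the three largest components have $|\lambda_j-a|\ge\gamma/2$. By lemma 2, with probability at least $\frac12$ both satisfy $|u_j'|\ge c\delta^{3/4}$. Then $\beta'\ge c\delta^{3/4}\ge2K\delta$, which is enough.

iii) It suffices to prove $\beta'\ge c\sqrt{\beta\delta}$ with probability at least $c$. For $\beta\ge\delta^{5/4}$ this follows from ii). For smaller $\beta$, lemma 1 shows that the polynomial $tX$ has $\|tX\|\ge c\delta(\beta+\delta a_w)$. Moreover

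$$N\le C(\beta+\delta\sqrt{a_w})\le C\sqrt{\delta/\beta}\,(\beta+\delta a_w).$$

So $|(u,u')|=|tX|/N\ge c\sqrt{\beta\delta}$ with probability at least $\frac12$.

Always $|(u,u')|\le\delta$. Hence, unless $\beta'\ge c$, the vectors $u$ and $u'$ are close to different eigenvectors, and $|a-a'|\ge\gamma/2$. The symmetry of $W$ gives $\beta+\beta'\ge|a-a'|\,|(u,u')|$. Since $\beta\le\delta^{1/8}\sqrt{\beta\delta}$, the claim follows. ♦

We fix a constant $s>0$ so small that $\mathrm Ee^{4s\zeta}\le C$ for the variables $\zeta$ in (2.7) and lemma 3. The closeness to an eigenvector will be measured by

$$U=(\delta/\beta)^s\,\mathbf 1\{\beta<\delta\},\qquad B=1+\ln(1/\beta)+U .$$

## 2.3 The iteration in the plane of the extreme eigenvectors

Let $\Gamma$ be the circle of vectors $(\cos\phi,0,\dots,0,\sin\phi)$, with $\phi$ taken modulo $\pi$. Means and $L^p$ norms on $\Gamma$ refer to $d\phi/\pi$. For general $u$ we let $\phi$ be the angle of $(u_1,u_n)$, so that functions on $\Gamma$ become functions of $u$. Put $g_j=\mathrm EG_j$ and $\rho=\mathrm E\ell$. These are also defined on $\Gamma$, apart from the two eigenvectors.

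**Lemma 4:**

*On $\Gamma$ the chain is the random walk $\phi'=\phi+\pi/2\pm\theta$, and $V'=V^\circ$. For all sufficiently small $\delta$, the mean of $\rho$ is $R$, and the mean of $g_j$ is $0$ for $1<j<n$.*

Proof:

Let $d=1-\lambda_1$. By the symmetry of $t$ we may take $v=w=(-\sin\phi,0,\dots,0,\cos\phi)$ and let $\beta$ carry a sign:

$$\beta=\tfrac d2\sin2\phi,\qquad a=\tfrac{1+\lambda_1}2-\tfrac d2\cos2\phi,\qquad\tilde a=1+\lambda_1-a .$$

Then (2.5) reads $Nu'=(\beta+t\tilde a)(v-tu)$. This gives the first statement, and $N=|\beta+t\tilde a|\sqrt{1+t^2}$.

Let $\tilde f$ be the affine image of $f$ with $\tilde f(\lambda_1)=\lambda_1$ and $\tilde f(1)=1$. Then

$$\beta p_j=\beta\,(\lambda_j-a-2t\beta-t^2\tilde a)+t\lambda_j(\tilde f(\lambda_j)-a).$$

This is a trigonometric polynomial of degree 2 in $2\phi$, and its coefficient of $e^{4i\phi}$ has modulus $(d/4)^2(1+t^2)$. At $t=0$ it has four simple real zeros. Hence it has four real zeros for $|t|\le c$.

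If all zeros of a trigonometric polynomial are real, Jensen's formula says that its geometric mean modulus is the modulus of its leading coefficient. So $|\beta p_j|$ has geometric mean $(d/4)^2(1+t^2)$. In the same way $|\beta|$ and $N$ have geometric means $d/4$ and $(d/4)(1+t^2)$. Thus $G_j$ has mean zero for each $t$.

The last term of (2.6) has mean zero. The geometric mean of

$$(z,Wz)=(1+t^2)\big(\lambda_1\cos^2(\phi+\theta)+\sin^2(\phi+\theta)\big)$$

is $(1+t^2)(1+\sqrt{\lambda_1})^2/4$. So $\ell$ has mean $\ln\big((1+\sqrt{\lambda_1})^2/d\big)=R$. ♦

These formulas also show that $\|g_j\|_2\le C$ and $\|\rho\|_2\le C+\ln\kappa$. They show as well that $g_j-\ln(|\lambda_j-a|/\beta)\to0$ in $L^1(\Gamma)$ as $\delta\to0$, uniformly under (2.3).

**Lemma 5:**

*Let $g\in L^2(\Gamma)$ have mean $\bar g$. There is a function $H$ on $\Gamma$ with*

$$H-PH=Pg-\bar g,\qquad\sup|H|\le C\delta^{-2}\|g\|_1,$$

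*which is Hölder continuous with exponent $\frac12$ and constant $\delta^{-C}\|g\|_2$. If $\bar g=0$, $\delta\to0$ and $g\to g_*$ in $L^1$, then $\delta^2H$ converges uniformly to the solution with mean zero of*

$$\tfrac12\sigma^2\,\partial_\phi^2\psi_*=-\tfrac12\big(g_*(\phi)+g_*(\phi+\pi/2)\big).$$

Proof:

The operator $P$ multiplies $e^{2il\phi}$ by $P_l=(-1)^l\,\mathrm E\cos2l\theta$. The density of $\theta$ is at most $C/\delta$. Hence $1-P_l\ge c\min(1,\delta^2l^2)$, $\sum P_l^2\le C/\delta$ and $|Pg|\le C\|g\|_1/\delta$. Take

$$H=Pg+\sum_{l\ne0}\frac{P_l^2}{1-P_l}\,\hat g_l\,e^{2il\phi}.$$

The terms with $|l|\ge l_0$ contribute at most $C(1/l_0+\delta)\|g\|_1$ to $\delta^2H$. This gives the bound. It also gives the limit, because $\delta^2P_l^2/(1-P_l)$ tends to $1/(2\sigma^2l^2)$ for even $l$ and to $0$ for odd $l$.

Finally, $H$ is $P$ applied to a function with $L^2$ norm at most $C\delta^{-2}\|g\|_2$. The kernel of $P$ has variation at most $C/\delta$, so the Cauchy–Schwarz inequality gives the Hölder bound. ♦

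Identities that hold on $\Gamma$ remain nearly true when $y$ is small:

**Lemma 6:**

*Consider two consecutive steps from $u$. Let $\Phi$ be a sum of a bounded number of terms of the following kinds: $\pm G_j$, $\pm G_j'$, $\pm\ln(\beta'/\beta)$, $|V'-V^\circ|$, and functions of $\phi$, $\phi'$, $V$ or $V'$ with Hölder norm (exponent $\frac12$) at most $\delta^{-C}$. If $\mathrm E\Phi=0$ on $\Gamma$, then for all $u$*

$$|\mathrm E\Phi|\le\delta^{-C}y^c(1+U).$$

*The term $\ell'$ may also be included, if $\delta^{-C}$ is replaced throughout by $(\kappa/\delta)^C$.*

Proof:

By (2.6), (2.7) and lemmas 2 and 3, $(\mathrm E\Phi^2)^{1/2}\le\delta^{-C}\ln(1/\beta)$. Also $\beta^{-s}\le\delta^{-s}(1+U)$. Put $\tau=y^{1/C_1}$, where $C_1$ is a large constant. If $\tau\ge\delta\beta$, these two bounds prove the claim for $c\le s/(2C_1)$.

Otherwise, make the same two steps, with the same values of $t$, from the point of $\Gamma$ with angle $\phi$. Outside an event of probability $C\tau^c$, the numbers $\beta$, $N$ and $|p_j|$ in both steps of this run exceed $\tau^{10}$. The formulas of section 2.2 are then Lipschitz in the starting point, with constant $\tau^{-C}$ on a ball of radius $\tau^C$, where $C$ does not depend on $C_1$. The two starting points are within $2y$ of each other. So for large $C_1$ the two values of $\Phi$ differ by at most $\delta^{-C}y^{1/4}$. On the exceptional event we use the Cauchy–Schwarz inequality.

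The remaining terms of (2.6) have size and Lipschitz constant at most $C\kappa$, which gives the last statement. ♦

## 2.4 The interior components

Let $\nu$ be the average of the distributions of $u^0,\dots,u^{k-1}$. We write $\langle\cdot\rangle$ for the expectation when $u$ has distribution $\nu$, including the expectation over any further steps. Put $\eta=(kS_0)^{-1/2}$. By telescoping,

$$|\langle PF-F\rangle|\le2\eta^2\sup|F|,\qquad\text{and}\qquad\langle F-PF\rangle\le F(u^0)/k\quad\text{if }F\ge0. \tag{2.11}$$

By lemma 1, $\beta\ge cS$. So the last bound is at most $C\eta^2$ for $F=U$ and for $F=C+\ln(\beta/S)$.

The size of the interior components is measured by

$$\omega_j=|u_j|^{\mu},\qquad\Omega=\sum_{1<j<n}\omega_j,\qquad\mu=h\delta^2 .$$

The constant $h$ is chosen at the end of the next proof and depends only on $\gamma$ and $\sigma$.

**Lemma 7:**

*There is a constant $\delta_0>0$ such that, for $\delta\le\delta_0$ and $\eta\le1$,*

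$$\langle\Omega(1+U)\rangle\le C\delta^{-3}\eta .$$

The idea is as follows. Near $\Gamma$, the quantity $\ln|u_j|$ with a suitable correction is a martingale, and the main part of the correction is a decreasing function of $V$. Whenever any interior component becomes large, it pushes $V$ upwards. So every such event lowers the corrected $\ln|u_j|$, and these events cannot keep a positive frequency.

Proof:

We may assume $n\ge3$. Put $Z=\langle\Omega\rangle$ and $Z_1=\langle\Omega B\rangle+\eta^2/\delta^2$. Both are finite by lemma 3.

**Step 1. Little weight lies near the eigenvectors.**

We have $\omega_j'=\omega_je^{\mu G_j}$. So (2.7) gives

$$\mathrm E(\omega_j'-\omega_j)_+\le C\mu\,\omega_j\beta^{-2\mu}\ln(1/\beta)\le C\delta^2\omega_jB, \tag{2.12}$$

where the last inequality is checked separately for $\beta\ge\delta^2$ and $\beta<\delta^2$. With (2.11) this yields

$$\langle|\omega_j'-\omega_j|\rangle\le C\delta^2Z_1 . \tag{2.13}$$

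If $\beta\ge K\delta$, then $U'=0$. Otherwise (2.7) and lemma 3 iii) give $P(\Omega U)\le C\Omega(1+U)^{3/4}$. Since $U$ is large for $\beta<\delta^{5/4}$, in all cases

$$P(\Omega U)\le\tfrac12\Omega U+C\,\Omega\,\mathbf 1\{\delta^{5/4}\le\beta\le K\delta\}. \tag{2.14}$$

In the same way $PU\le\frac12U+C$. Hence

$$\langle U\rangle\le C,\qquad\sup_i\mathrm EU(u^i)<\infty. \tag{2.15}$$

For $2K\delta\le\tau\le c$, let $F=\beta^2/(2\tau)$ when $\beta\le\tau$, and $F=\beta-\tau/2$ otherwise. There are three cases.

- For $\beta>\tau/2$, lemma 3 i) and Jensen's inequality give $PF-F\ge-C\delta^2$.
- For $\delta^{5/4}\le\beta\le\tau/2$ we have $PF-F\ge c\delta^2/\tau$. Below $K\delta$ this is lemma 3 ii). Above $K\delta$, lemma 3 i) gives $\min(V',\tau^2)\ge V^\circ+\delta^2\varepsilon^2/2$, and we use (2.9) with $\Delta^2+\varepsilon^2\ge c$.
- For $\beta<\delta^{5/4}$ we have $PF-F\ge-\delta^{5/2}/\tau$.

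On the other hand, (2.11) for $\Omega F$ and (2.13) give $\langle\Omega(PF-F)\rangle\le C\delta^2Z_1$. Therefore

$$\langle\Omega\,\mathbf 1\{\delta^{5/4}\le\beta\le\tau/2\}\rangle\le C\tau Z_1+C\delta^{1/2}\langle\Omega U\rangle .$$

Taking $\tau=2K\delta$ and using (2.14) and (2.11), we find $\langle\Omega U\rangle\le C\delta Z_1$. It follows that $\langle\Omega\,\mathbf 1\{\beta\le\tau\}\rangle\le C\tau Z_1$ for all $\tau\ge\delta$. Integration with respect to $d\tau/\tau$ then gives

$$\langle\Omega B\,\mathbf 1\{\beta\le\tau\}\rangle\le C\sqrt\tau\,Z_1\qquad(\delta\le\tau\le\tfrac12). \tag{2.16}$$

With $\tau$ a small constant, this shows that $Z_1\le C(Z+\eta^2/\delta^2)$.

It remains to prove that $Z\le\delta^{-3}\eta$ for small $\delta$. Suppose this fails. Then there is a sequence of problems, starting vectors and values of $k$, all satisfying (2.3), with

$$\delta\to0,\qquad\eta<\delta^3Z,\qquad\text{and hence}\qquad Z_1\le CZ .$$

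We pass to a subsequence on which $n$ is fixed and the $\lambda_j$ and $f(\lambda_j)$ converge. The limit of $\lambda_1$ may be zero. We may also fix an interior index $j$ such that $\omega=\omega_j$ has $\langle\omega\rangle\ge Z/n$.

**Step 2. The weight concentrates on $\Gamma$.**

Put $\chi=(1-2\Omega)_+$, so that $c\Omega\le1-\chi\le2\Omega$. Where $\chi>0$, all interior components are below $2^{-1/\mu}$. So for every $\Phi$ as in the first part of lemma 6,

$$\langle\chi\,|\mathrm E\Phi|\rangle\le\delta^{-C}2^{-c/\mu}\langle\Omega(1+U)\rangle\le\delta^{10}Z. \tag{2.17}$$

By lemma 3 i) and (2.9), $PV-V\ge\frac12\varepsilon^2\mathbf 1\{\beta\ge K\delta\}-C\delta^2$. Applying (2.11) to $\Omega V$ and using (2.13), we get

$$\langle\Omega\,\varepsilon^2\mathbf 1\{\beta\ge K\delta\}\rangle\le C\delta^2Z .$$

Let $\Phi=G_1+G_n-\ln(\beta'/\beta)$. This is the increment of $\ln(S/\beta)$, which is constant on $\Gamma$. By (2.11) and (2.17), $\langle(1-\chi)\Phi\rangle\le C\delta^6Z$. By (2.4) and (2.7), $\mathrm E\Phi\ge-CB$ everywhere. For $\beta\ge\tau=\delta^{1/10}$, (2.4) and (2.8) give

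$$\Phi=\ln(1+Q/V)-\tfrac12\ln(1+\varepsilon^2/V)+O(\delta\tau^{-3})\ge cQ-\varepsilon^2\tau^{-2}-C\delta\tau^{-3}.$$

Together with (2.16), these estimates yield

$$\langle\Omega Q\rangle\le C\delta^{1/20}Z. \tag{2.18}$$

We need one more weight, $\varpi=|u_j|^\eta$. It satisfies $\varpi\ge\omega$ and $|\varpi'-\varpi|\le\eta|G_j|$. By (2.7), lemma 3 and (2.15),

$$\langle G_j^2+G_j'^2\rangle\le C\ln^2\delta,\qquad\langle|\varpi'-\varpi|\rangle=o(\delta^2Z). \tag{2.19}$$

On a further subsequence, the measures $\omega\nu/Z$ and $\varpi(1-\chi)\nu/Z$ converge weakly to finite measures $m$ and $\tilde m$. The mass of $m$ is at least $1/n$. By (2.16) and (2.18), both measures live on $\Gamma\cap\{\beta>0\}$, and $\ln(1/\beta)$ is integrable for both. The weights change by $o(Z)$ on average in one step. So (2.8) and (2.11) show that both measures are invariant under $\phi\mapsto\phi+\pi/2$.

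On $\Gamma$ we have $(\lambda_j-a)(\lambda_j-\tilde a)=V-2V_*$, where $V_*=\frac12(\lambda_j-\lambda_1)(1-\lambda_j)$. The average of $\ln(|\lambda_j-a|/\beta)$ over $\phi$ and $\phi+\pi/2$ is therefore

$$L=\tfrac12\ln|1-2V_*/V| .$$

We form $V_*$ and $L$ with the limiting eigenvalues. The function $L$ is positive for $V<V_*$ and negative for $V>V_*$, which is Akaike's stability condition. It has mean zero by lemma 4.

Call $\psi$ a *test function* if it is a smooth function of $V\in[0,1]$ that is constant near $0$. By Taylor's formula, uniformly in $u$,

$$P\psi-\psi=\delta^2\big(\mathcal L\psi+o(1)\big)+\mathrm E\big[\psi(V')-\psi(V^\circ)\big]. \tag{2.20}$$

Here $\mathcal L\psi=\sigma^2[(\Delta^2-4V)\psi_V+2V\Delta^2\psi_{VV}]$ is continuous in $u$, and it equals $\frac12\sigma^2\partial_\phi^2\psi$ on $\Gamma$.

For fixed $\tau>0$ put $J_\tau=\mathrm E[(V'-\tau)_+-(V^\circ-\tau)_+]$. By lemma 3 i), $V'<V^\circ$ is possible only when both are $O(\delta^2)$. So for small $\delta$ we have $J_\tau\ge0$, and the last term of (2.20) obeys two bounds:

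- If $\psi$ is constant on $[0,\tau]$, its modulus is at most $J_\tau\sup|\psi_V|$.
- If $\psi$ is nonincreasing and $\psi_V\le-c_\tau$ on $[\tau,1]$, it is at most $-c_\tau J_\tau$.

**Step 3. For every $\tau>0$, $\langle\omega J_\tau\rangle=o(\delta^2Z)$.**

By lemmas 4 and 5 there is a function $H$ with $H-PH=Pg_j$ on $\Gamma$. Moreover $\delta^2H\to\psi_*$ uniformly, where $\mathcal L\psi_*=-L$. On $(0,\pi/4)$ the function $L$ has mean zero and changes sign once. Hence

$$\partial_\phi\psi_*=-\frac2{\sigma^2}\int_0^\phi L\,d\phi<0\qquad(0<\phi<\pi/4).$$

We approximate $\psi_*$ by test functions. Truncate $L$ from below, cut it off near $V=0$, and smooth it. Then restore the mean zero by a small multiple of a fixed bump supported where $L>0$. This gives smooth functions $L_i$ of $V$ which vanish near $0$ and tend to $L$ in $L^1(\Gamma)$, with

$$\limsup_{i\to\infty}\int(L-L_i)\,d\tilde m\le0 .$$

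They are nonnegative on a fixed neighbourhood of $\phi=0$, and at most $-c$ on a fixed neighbourhood of $\phi=\pi/4$.

Let $\psi_i$ be the solution with mean zero of $\mathcal L\psi_i=-L_i$ on $\Gamma$. It is constant near $\phi=0$ and even about $\pi/4$, so it extends to a test function. As functions of $\phi$, the $\psi_i$ tend to $\psi_*$ together with their first derivatives. Near $\pi/4$ we have $\partial_\phi\psi_i\le-c(\pi/4-\phi)$ and $\partial_\phi V\le C(\pi/4-\phi)$. So for large $i$ we can take $\psi_i$ nonincreasing, with $(\psi_i)_V\le-c_\tau$ on $[\tau,1]$, where $c_\tau>0$ does not depend on $i$.

Fix such an $i$. Let $\Theta(\phi)$ be the function $H-\delta^{-2}\psi_i$ on $\Gamma$, and put $F=\delta^{-2}\psi_i(V)+\chi\Theta(\phi)$. Then

$$Pg_j+PF-F=(1-\chi)\big[Pg_j+\delta^{-2}(P\psi_i-\psi_i)\big]+\chi\,\mathrm E\Phi+\mathrm E\big[(\chi'-\chi)\Theta(\phi')\big], \tag{2.21}$$

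where

$$\mathrm E\Phi=Pg_j+\delta^{-2}(P\psi_i-\psi_i)+P\Theta-\Theta .$$

This vanishes identically on $\Gamma$. It is here that we need the mean of $g_j$ to be exactly zero. We multiply (2.21) by $\varpi$ and average.

The left side is at least $-o(Z)$. Indeed $|F|\le C\delta^{-2}$, so $\langle\varpi(PF-F)\rangle=o(Z)$ by (2.11) and (2.19). Also, Taylor's formula and $\varpi\le1$ give

$$\varpi G_j'\ge(\varpi''-\varpi')/\eta-\eta\,(G_j'^2+|G_jG_j'|).$$

The first term telescopes, so $\langle\varpi Pg_j\rangle\ge-C\eta\ln^2\delta=-o(Z)$.

On the right side, the second term contributes $o(Z)$ by (2.17). The third contributes at most $C\delta^2Z\sup|\Theta|$ by (2.13).

In the first term we have $Pg_j\le CB$, so (2.16) controls the region where $\beta$ is small. Where $\beta$ is bounded below, (2.8) gives $Pg_j\le\ln\big((|\lambda_j-\tilde a|+o(1))/\beta\big)$. Truncating this logarithm from below and passing to the limit, we obtain

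$$\limsup\,\langle\varpi(1-\chi)Pg_j\rangle/Z\le\int L\,d\tilde m .$$

With (2.20) we conclude that

$$c_\tau\limsup\frac{\langle\varpi(1-\chi)J_\tau\rangle}{\delta^2Z}\le\int(L-L_i)\,d\tilde m+C\sup_\Gamma|\psi_*-\psi_i| .$$

Letting $i\to\infty$ shows that the left side is zero. Finally $\omega\le\varpi$, and $\langle\chi J_\tau\rangle\le\delta^{10}Z$ by (2.17) with $\Phi=|V'-V^\circ|$. This proves step 3.

**Step 4. The measure $m$ is zero.**

Let $\psi\ge0$ be a test function. By (2.11) for $\omega\psi$,

$$\langle\omega(P\psi-\psi)\rangle+\langle\omega(e^{\mu G_j}-1)\psi(V')\rangle=o(\delta^2Z).$$

Divide by $\delta^2Z$. The first term tends to $\int\mathcal L\psi\,dm$, by (2.20) and step 3. In the second, (2.12) and (2.16) bound the contribution of small $\beta$ from above. Elsewhere we use (2.8) and truncate $G_j$ from below. Its upper limit is then at most $h\int L\psi\,dm$. Thus

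$$\int(\mathcal L\psi+hL\psi)\,dm\ge0. \tag{2.22}$$

Equality holds if $\psi$ has compact support in $(0,V_*)$. To see this, use $e^{\mu G_j}-1\ge\mu G_j$. If $\psi(V')\ne0$, then $V\le V_*+C\delta$ by lemma 3 i). Since $V+Q=(a-\lambda_1)(1-a)$, it follows that either $Q\ge V_*/2$ or $|\lambda_j-a|\ge c$.

- In the first case $\mathrm E(G_j)_-\le C(\ln(1/\delta)+U)$. By (2.18) and $\langle\Omega U\rangle\le C\delta Z$, this case is negligible.
- In the second case $G_j\ge-\zeta$. So small $\beta$ is negligible by (2.16), and elsewhere $G_j$ converges uniformly by (2.8).

Hence the lower limit of the second term is at least $h\int L\psi\,dm$, as claimed.

Let $V=V_*$ at $\phi=\phi_*$, where $c\le\phi_*\le\pi/8$. On $I=[\phi_*/3,2\phi_*/3]$ we have $V\le V_*/2$, so $L\ge\frac12\ln3$. Given any compact subset of $(0,\phi_*)$, choose a smooth $\psi(\phi)\ge0$ that is positive on this subset and has compact support in $(0,\phi_*)$. We can take it convex on each side of $I$, with $\psi\ge1$ and $\partial_\phi^2\psi\ge-C$ on $I$, where $C$ depends only on $\gamma$.

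Now fix $h>\sigma^2C/\ln3$. Then $\mathcal L\psi+hL\psi$ is nonnegative, and it is positive wherever $\psi>0$. Equality in (2.22) shows that $m$ has no mass where $0<V<V_*$.

So $m$ lives on $V\ge V_*$, where $L\le0$. Take a test function $\psi\ge0$ equal to $\sqrt V=\frac d2|\sin2\phi|$ for $V\ge V_*/2$. There $\mathcal L\psi=-2\sigma^2\psi<0$, and (2.22) forces $m=0$. But $m$ has mass at least $1/n$. This contradiction proves the lemma. ♦

## 2.5 Convergence rate of the algorithm (2.1)

Apply lemma 5 to $g=\rho$. Since $\rho\ge0$, lemma 4 gives $\|\rho\|_1=R$. So the resulting function satisfies $|H|\le C\delta^{-2}R$. Define $T$ by

$$P\rho=R+(H-PH)+T . \tag{2.23}$$

Then $T$ vanishes on $\Gamma$. Lemma 6 and $P\rho\ge0$ give the two bounds

$$|T|\le(\kappa/\delta)^Cy^c(1+U),\qquad-T\le C\delta^{-2}R. \tag{2.24}$$

We take their geometric mean, with weight $\mu/c$ on the first. Since $R\ge\kappa^{-1/2}$ and $y^\mu\le C\Omega$, this gives

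$$-T\le C\delta^{-2}R\,\kappa^{C\delta^2}\,\Omega(1+U).$$

For $\eta\le1$, lemma 7 and (2.11) now yield

$$\langle P\rho\rangle\ge R\big(1-C\delta^{-5}\kappa^{C\delta^2}\eta\big).$$

No step increases the error, so $(k+1)\,\mathrm E\operatorname{cnvrte}(k+1)\ge k\langle P\rho\rangle$. This proves the following theorem, whose bound is trivial when $kS_0\le2$.

**Theorem 8 (Lower bound for the expected convergence rate):**

*Let $Ax=b$ be solved by (2.1) with the errors (2.2). Assume (2.3) and $S_0>0$. There are constants $\delta_0>0$ and $C$, depending only on $\gamma$ and the density of $\xi_k$, such that for $0<\delta\le\delta_0$ and all $k\ge1$*

$$\mathrm E\operatorname{cnvrte}(k)\ \ge\ \left(1-\frac{C\,\kappa^{C\delta^2}}{\delta^5\sqrt{kS_0}}\right)\ln\frac{\sqrt\kappa+1}{\sqrt\kappa-1}.$$

## 2.6 Proof that the limiting rate in theorem 8 is exact

Now fix the problem, the starting vector and $\delta\le\delta_0$. Let $\ell_i$ be the reduction (2.6) in the step from $u^i$. By lemma 2 and (2.15), $\sup_i\mathrm E\ell_i^2<\infty$. So the three sequences

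$$\ell_i-\rho(u^i),\qquad\rho(u^{i+1})-P\rho(u^i),\qquad H(u^{i+1})-PH(u^i)$$

are martingale differences with bounded second moments. Their averages tend to zero almost surely. Summing (2.23) along the iteration gives

$$\operatorname{cnvrte}(k)=R+\frac1k\sum_{i<k}T(u^i)+o(1)\qquad\text{almost surely.}$$

By (2.24) and lemma 7, $\mathrm E\sum_{i<k}|T(u^i)|=O(\sqrt k)$. Markov's inequality and the Borel–Cantelli lemma show that this sum is almost surely $o(k)$ along the powers of two. It is nondecreasing in $k$, so the same holds for all $k$. This proves our main result.

**Theorem 9 (Exact convergence rate with random spectral errors):**

*Under the assumptions of theorem 8, for every $0<\delta\le\delta_0$,*

$$\lim_{k\to\infty}\left(\frac{\|x-x_k\|_A}{\|x-x_0\|_A}\right)^{1/k}=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\qquad\text{almost surely,}$$

*where $\kappa=\operatorname{cond}(M^{-1}A)$.*

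## 3 Comparison with exact preconditioning

For $\delta=0$ we have $S'/S=1+Q/V\ge1$. Hence $a-\lambda_1\ge(1-\lambda_1)S_0^2$ in every step. The first component of the residual is multiplied by $1-\lambda_1/a$, and therefore

$$\frac{\|x-x_k\|_A}{\|x-x_0\|_A}\ge S_0\exp\left(-\frac{k}{(\kappa-1)S_0^2}\right).$$

Fix $\gamma$, $S_0$ and a tolerance $\mathrm{tol}<S_0$. Fix also $\delta\le\delta_0$ with $C\delta^2\le\frac18$ in theorem 8, and let $\kappa\to\infty$. An example is $f(\lambda)=\lambda$ with the eigenvalues $\frac1\kappa,\frac1{n-1},\frac2{n-1},\dots,1$ for fixed $n$. With exact solves, the algorithm needs at least

$$(\kappa-1)\,S_0^2\,\ln(S_0/\mathrm{tol})$$

iterations to reach the tolerance. With the errors (2.2), the geometric mean of the relative error is below the tolerance after

$$\big(\tfrac12+o(1)\big)\sqrt\kappa\,\ln(1/\mathrm{tol})$$

iterations. So the gain appears within the first $O(\sqrt\kappa)$ steps, at an error level independent of $\kappa$.

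The results have three limitations. First, $\delta_0$ comes from a compactness argument, and we have no explicit bound for it in terms of $\gamma$. Second, producing the errors deliberately costs one application of $f(W)$ per step. Third, errors drawn from the whole space, as in the experiments of Munthe-Kaas (87), renew the interior components in every step. For $n\ge3$, theorems 8 and 9 make no claim about such errors.
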